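# Distribution-Free Bounds for the Expected Optimal Value of the Multidimensional Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the axial Multidimensional Assignment Problem with $d\ge2$ dimensions, $n\ge2$ elements per dimension, and independent costs with a common distribution $F$. Krokhmal, Grundel and Pardalos compared its expected optimal value $Z^*_{d,n}$ with $na$, where $a$ is the left endpoint of the support of $F$. For every $F$ with finite $a$ and every $n$, we determine $Z^*_{d,n}-na$ up to a factor depending only on $d$: the elementary lower bound obtained from the cheapest cost in each slice always has the correct order. If $F$ is nondegenerate, has a finite mean and varies slowly at $a$, for instance if it has an atom there, then the factor tends to exactly $d$ as $n\to\infty$. For distributions with a finite mean we also treat the case $a=-\infty$, and for finite $a$ and fixed $d$ we give a necessary and sufficient condition for $Z^*_{d,n}-na\to0$.

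**Keywords:** multidimensional assignment problem, random assignment problem, expected optimal value, distribution-free bounds, lexicographic bottleneck assignment

## 1 Introduction

The axial Multidimensional Assignment Problem (MAP), introduced by Pierskalla [17], asks for $n$ entries of a $d$-dimensional array of side $n$, one in each axis-parallel slice, with the least possible sum:

$$z^*_{d,n}=\min_{\pi_1,\dots,\pi_{d-1}}\ \sum_{i=1}^n c_{i,\pi_1(i),\dots,\pi_{d-1}(i)} .$$

Here the $\pi_j$ range over permutations of $\{1,\dots,n\}$. The case $d=2$ is the Linear Assignment Problem (LAP).

We take the costs to be independent copies of a random variable $X$ with distribution function $F$, and write

$$Z^*_{d,n}=\mathsf E\,z^*_{d,n},\qquad a=\inf\{x:F(x)>0\},\qquad \kappa=n^{d-1}.$$

Let $X_{(1|\kappa)}$ be the minimum of $\kappa$ independent copies of $X$. Taking the cheapest entry in each of $n$ parallel slices gives the lower bound

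$$Z^*_{d,n}\ \ge\ \underline Z_{d,n}:=n\,\mathsf E X_{(1|\kappa)}. \tag{1}$$

For the LAP with uniform costs, Walkup [19] showed that the expected optimum is bounded, and Aldous [2] proved that it tends to $\pi^2/6$. Frenk, van Houweninge and Rinnooy Kan [5] used the smallest order statistic to estimate it for other distributions, under conditions on $F$. For costs with unbounded tails see Mordant and Segers [15] and Lifshits and Tadevosian [13].

For $d\ge3$, the main theorem of Krokhmal, Grundel and Pardalos [11] states that $Z^*_{d,n}\to na$ as $n$ or $d$ grows. It assumes that $F$ is absolutely continuous and that $F^{-1}$ has power or logarithmic behavior at zero. For exponential costs, Martin, Mézard and Rivoire [14] predicted the asymptotics by the cavity method. Frieze and Sorkin [6] proved the bound $O(n^{2-d}\ln n)$ using the theorem of Johansson, Kahn and Vu [8]. Frankston, Kahn, Narayanan and Park [4] then obtained the exact order $\Theta(n^{2-d})$ for uniform and exponential costs.

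The method of [4] loses a constant factor in the density of the entries it uses, which amounts to replacing $\kappa$ by $\kappa/K$ in (1). This is harmless for power laws, but for general $F$ it can change $\underline Z_{d,n}-na$ by an unbounded factor. Kahn [9, 10] removed the analogous loss from the threshold for perfect matchings in random hypergraphs. To treat all cost distributions one needs an estimate without this loss at all densities simultaneously.

We prove such an estimate and deduce that, for **every** $F$ with finite $a$ and every $n\ge2$,

$$\underline Z_{d,n}-na\ \le\ Z^*_{d,n}-na\ \le\ C_d\,(\underline Z_{d,n}-na), \tag{2}$$

where $C_d$ depends only on $d$. No continuity, regularity or moment assumption is needed. If, in addition, $F$ is nondegenerate, has a finite mean and varies slowly at $a$, we obtain the exact asymptotics

$$Z^*_{d,n}-na\sim d\,(\underline Z_{d,n}-na),\qquad n\to\infty .$$

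For every $F$ with a finite mean we show that $Z^*_{d,n}/n\to a$ in both regimes of [11]. The stronger statement $Z^*_{d,n}-na\to0$, as $n\to\infty$, does not hold throughout the class considered there, and we determine exactly when it does.

A single solution attains (2) for all $F$, namely the lexicographic bottleneck assignment (see Burkard and Rendl [3]). We show that nearly all of its expensive entries are the cheapest entry of some slice.

Several ingredients come from earlier work. The change of measure in Lemma 2 is the planting trick of Achlioptas and Coja-Oghlan [1], applied to spread families by Mossel, Niles-Weed, Sun and Zadik [16]. Villani and Yang [18] used it for planted hypergraph matchings, and they also bound the overlap from below by the Cauchy–Schwarz inequality, as we do. Deleting edges in random order, and asking whether a matching exists after one tuple is removed, are ideas from [8, 9, 10]. Our main additional step is to make the failure probability in the planted model small enough for a union bound over *all* large matchings of cheap entries.

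Section 2 analyzes the lexicographic bottleneck assignment. Section 3 proves the main results, and Section 4 discusses rates of convergence and the constant $C_d$.

## 2 Arrival-time representation of the MAP and related lemmata

Fix $d\ge2$ and let $V$ be the union of disjoint $n$-element sets $V_1,\dots,V_d$. A *cell* is a set containing one element of each $V_i$. Each element lies in $\kappa$ cells, and two distinct elements share at most $\kappa/n$ cells. A *matching* $M$ is a set of disjoint cells. We write $V(M)$ for their union and call $M$ an *assignment of* $V(M)$. A subset of $V$ is *balanced* if it meets all the $V_i$ in equally many elements.

Give each cell an independent Poisson process of *arrivals* with rate $1/\kappa$. Let $\tau_e$ be the first arrival time of the cell $e$, and put

$$H_t=\{e:\tau_e\le t\},\qquad \tau_v=\min_{e\ni v}\tau_e .$$

Thus $\tau_v$ is exponential with mean 1. Let $D_v(t)$ count all arrivals up to time $t$ in cells containing $v$. With $F^{-1}(u)=\inf\{x:F(x)\ge u\}$, we realize the costs as

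$$c_e=\phi(\tau_e),\qquad \phi(t)=F^{-1}(1-e^{-t/\kappa}). \tag{3}$$

The function $\phi$ is nondecreasing, and $\phi(\tau_v)$ has the law of $X_{(1|\kappa)}$. The rest of this section does not involve $F$.

Order the assignments of a balanced set $U$ by letting $M$ precede $M'$ when the latest cell of $M\triangle M'$ belongs to $M'$. This is almost surely a total order. Its first member $L(U)$ is the *lexicographic bottleneck assignment* of $U$. Put $L=L(V)$.

**Lemma 1** *(a) If $S\subseteq L$, then $L(V\setminus V(S))=L\setminus S$.*

*(b) If $M$ is an assignment of $V$ and $y\in L\setminus M$, then some cell of $M\setminus L$ is later than $y$.*

**Proof:** An assignment preceding $L\setminus S$ would, together with $S$, precede $L$. This proves (a). If (b) failed, the latest cell of $M\triangle L$ would belong to $L$. ■

We first show that a few random cells make any fixed matching easy to rearrange. We use the standard Chernoff bounds. In particular, a hypergeometric variable with mean $\mu$ is at least $(1+u)\mu$ with probability at most $e^{-\mu h(u)}$ for $u\ge0$, where $h(u)=(1+u)\ln(1+u)-u$ [7, Theorems 2.1 and 2.10].

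**Lemma 2** *For every $\delta\in(0,1)$ there are an integer $K$ and a number $\rho>0$, depending only on $d$ and $\delta$, such that the following holds for all large $m$. Let $M$ be a matching of $m$ cells, and let $\mathcal H$ consist of $M$ and $2Km$ independent uniformly random cells inside $V(M)$. With probability at least $1-e^{-\rho m}$, there are at least $(1-\delta)m^d$ cells $x\subseteq V(M)$ such that $\mathcal H$ contains an assignment of $V(M)\setminus x$.*

**Proof:** Put $\theta=\delta/24$ and take an integer $K\ge 2de^{4d+2}/h(\theta)$. In particular $K\ge2$. Let $x_1,\dots,x_m$ be the cells of $M$, and let $x_{m+1},x_{m+2},\dots$ be the random cells.

In a list of cells, a *solution* is a set of $m$ indices whose cells form an assignment of $V(M)$. An index is *useless* if it belongs to no solution. Let $A_N$ be the event that $(x_1,\dots,x_N)$ has at most $3\theta N$ useless indices.

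*Step 1.* We claim that for $Km\le N\le2Km$,

$$\mathsf P(A_N^c)\le \frac K\theta\,(m+2)\,e^{-mh(\theta)/(8K)}. \tag{4}$$

Let $\mathsf Q$ be the law of a list $\mathbf x$ of $N$ independent uniform cells inside $V(M)$. Let $\Phi$ be its number of solutions, with mean

$$\bar\Phi=\binom Nm\Big(\frac{m!}{m^m}\Big)^d .$$

Define a law on pairs by

$$\mathsf P'(\mathbf x,S)=\mathsf Q(\mathbf x)\,\mathbf 1\{S\text{ is a solution}\}/\bar\Phi .$$

Under $\mathsf P'$, given $S$, the cells indexed by $S$ form an assignment and the others are independent and uniform. By relabelling indices and elements, the number of useless indices therefore has the same law as in $(x_1,\dots,x_N)$. Given $\mathbf x$, the set $S$ is a uniformly random solution. Moreover,

$$\mathsf P'(\Phi\le\beta\bar\Phi)\le\beta\qquad(\beta>0). \tag{5}$$

Let $\Phi_j$ count the solutions sharing exactly $j$ indices with $S$. Then

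$$\frac{\mathsf E'\Phi_j}{\bar\Phi}=p_j\prod_{i=0}^{j-1}\Big(1-\frac im\Big)^{-d}\le p_j\,e^{dj^2/m},
\qquad p_j=\binom mj\binom{N-m}{m-j}\Big/\binom Nm .$$

The inequality follows from $-\int_0^s\ln(1-t)\,dt\le s^2$ for $0\le s\le1$. The $p_j$ form a hypergeometric distribution with mean $\mu=m^2/N$.

Suppose that $j=(1+u)\mu\le m$ with $u\ge\theta$. Then

$$dj^2/m\le \mu d\,\min\{1+u,\ (1+u)^2/K\}\le \mu h(u)/2 .$$

For $1+u\ge e^{2d+1}$, the last inequality holds because $h(u)\ge2d(1+u)$. For smaller $u$ it holds by the choice of $K$. Hence $\mathsf E'\Phi_j\le\bar\Phi e^{-\mu h(\theta)/2}$ for all these $j$.

Let $\pi(\mathbf x)$ be the probability that two independent uniform solutions of $\mathbf x$ share at least $(1+\theta)\mu$ indices. Applying (5) with $\beta=e^{-\mu h(\theta)/4}$ gives

$$\mathsf E'\pi=\mathsf E'\Big[\frac1\Phi\sum_{j\ge(1+\theta)\mu}\Phi_j\Big]\le(m+2)\,e^{-\mu h(\theta)/4}.$$

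Let $r_i$ be the proportion of solutions containing $i$, so that $\sum r_i=m$. The mean overlap of two independent uniform solutions is $\sum r_i^2$. If more than $3\theta N$ indices are useless, the Cauchy–Schwarz inequality yields

$$(1+3\theta)\mu\le\frac{m^2}{(1-3\theta)N}\le\sum_i r_i^2\le(1+\theta)\mu+m\pi .$$

Since $\mu\ge m/(2K)$, this forces $\pi\ge\theta/K$. Markov's inequality now gives (4).

*Step 2.* Let $Y_N$ be the set of cells $x\subseteq V(M)$ for which $\{x_1,\dots,x_N\}$ contains no assignment of $V(M)\setminus x$. These sets decrease with $N$, and it suffices to bound $\mathsf P(|Y_{2Km}|>\delta m^d)$. Put

$$I_N=\mathbf 1\{x_N\in Y_{N-1}\},\qquad \Sigma=\sum_{N=Km+1}^{2Km}I_N .$$

We estimate $\Sigma$ in both directions of time.

Going forward, $I_N=1$ has conditional probability $|Y_{N-1}|/m^d$. Replace $I_N$ by 1 whenever $|Y_{N-1}|\le\delta m^d$. The modified sum stochastically dominates $\mathrm{Bin}(Km,\delta)$, and it equals $\Sigma$ when $|Y_{2Km}|>\delta m^d$. Therefore

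$$\mathsf P\big(|Y_{2Km}|>\delta m^d,\ \Sigma\le\delta Km/2\big)\le e^{-\delta Km/8}. \tag{6}$$

Going backward, observe that $I_N=1$ exactly when the index $N$ is useless in $(x_1,\dots,x_N)$. Let $\mathcal F_N$ be generated by the multiset $\{x_{m+1},\dots,x_N\}$ and the sequence $x_{N+1},x_{N+2},\dots$. These $\sigma$-fields increase as $N$ decreases. The event $A_N$ belongs to $\mathcal F_N$, and $I_N$ is $\mathcal F_{N-1}$-measurable.

Given $\mathcal F_N$, the cell $x_N$ is a uniform member of the multiset. Thus

$$\mathsf E[I_N\mathbf 1_{A_N}\mid\mathcal F_N]\le\frac{3\theta N}{N-m}\le\frac\delta4 ,$$

and $\sum_N I_N\mathbf 1_{A_N}$ is stochastically dominated by $\mathrm{Bin}(Km,\delta/4)$. It follows that

$$\mathsf P(\Sigma>\delta Km/2)\le e^{-\delta Km/12}+\sum_{N=Km+1}^{2Km}\mathsf P(A_N^c). \tag{7}$$

Together, (4), (6) and (7) prove the lemma. ■

From now on we fix

$$\eta=\frac1{60},\qquad \gamma=\eta\,e^{-1-2/\eta},\qquad \varepsilon=\frac{\gamma^{d^2}}{2d^2(d+1)} .$$

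The letters $k,l$ denote positive integers. The constants $n_0,k_0,C$ depend only on $d$ and will be increased finitely many times.

A sequence of cells $(x_1,\dots,x_q)$ is *$k$-removable* from a matching $M$ if its cells are disjoint subsets of $V(M)$ and $M\cup H_k$ contains an assignment of $V(M)\setminus(x_1\cup\dots\cup x_q)$. We call $M$ *$k$-flexible* if, for each $1\le q\le d^2$, the proportion of all $n^{dq}$ sequences that are not $k$-removable is less than $\gamma^{d^2}$.

**Lemma 3** *Let $\mathcal E_k$ be the event that every matching $M\subseteq H_{k+1}$ with $|M|\ge(1-\varepsilon/2)n$ is $k$-flexible. There is $\rho_1>0$, depending only on $d$, such that $\mathsf P(\mathcal E_k^c)\le e^{-\rho_1kn}$ for $n\ge n_0$ and $k\ge k_0$.*

**Proof:** Call a matching $M$ of size $m\ge(1-\varepsilon)n$ *rigid* if fewer than $(1-\varepsilon)m^d$ single cells are $k$-removable from it. Fix a matching of such a size, take $K$ and $\rho$ from Lemma 2 with $\delta=\varepsilon$, and put $T=2^{d+1}K$.

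During a time interval of length $T$, the number of arrivals in cells inside $V(M)$ is Poisson with mean $Tm^d/\kappa\ge4Km$. Their cells are independent and uniform. By Lemma 2, these arrivals alone make $(1-\varepsilon)m^d$ cells removable, except with probability at most

$$e^{-Km/2}+e^{-\rho m}\le e^{-\rho_2n}$$

for some $\rho_2=\rho_2(d)>0$. Disjoint time intervals are independent, so $M$ is rigid with probability at most $e^{-\rho_2n\lfloor k/T\rfloor}$.

Rigidity of $M$ depends only on arrivals in cells not belonging to $M$. It is therefore independent of the event $M\subseteq H_{k+1}$. Each element of $V_1$ lies in at most one cell of a matching, so the expected number of matchings in $H_{k+1}$ is at most $(k+2)^n$. Hence $H_{k+1}$ contains a rigid matching with probability at most

$$(k+2)^n\,e^{-\rho_2n\lfloor k/T\rfloor}\le e^{-\rho_1kn}.$$

Suppose it contains none. Let $M\subseteq H_{k+1}$ have at least $(1-\varepsilon/2)n$ cells, and draw $q\le d^2$ independent uniform cells in turn. The first is removable with probability at least $(1-\varepsilon)^{d+1}$. Its removal leaves a matching $M_1\subseteq M\cup H_k\subseteq H_{k+1}$ with one cell fewer, and the same argument applies to $M_1$ and the second cell. Since $\varepsilon n/2\ge d^2$ for $n\ge n_0$, we may continue for $q$ steps. The total failure probability is at most $d^2(d+1)\varepsilon<\gamma^{d^2}$. ■

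Flexibility lets us insert new elements into a matching. Call a balanced set $U$ *$k$-good* if $L(U)\cap H_{k+1}$ is $k$-flexible. This depends only on arrivals in cells inside $U$. For a set $B$ disjoint from $U$, a *linking cell* has one element in $B$ and all its other elements in $U$.

**Lemma 4** *Fix $l\ge k$ and disjoint balanced sets $U,B$ with $0<|B|\le d^2$. There is a procedure $\mathrm{Ins}(U,B,k,l)$, examining only cells inside $U$ and linking cells, with the following properties.*

*(a) If it succeeds, then $L(U)\cup H_l$ contains an assignment of $U\cup B$.*

*(b) Conditionally on any arrivals inside $U$ for which $U$ is $k$-good,*

$$\mathsf P(\text{failure})\le|B|e^{-l/2},\qquad
\mathsf P\big(\text{failure, and }D_v(l)\ge\eta l\text{ for all }v\in B\big)\le|B|e^{-2l}.$$

**Proof:** If $U$ is not $k$-good, declare failure. Otherwise put $M=L(U)\cap H_{k+1}$ and write $B=\{v_1,\dots,v_r\}$, where $r=bd$.

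Consider the $\kappa^r$ sequences of cells $(f_1,\dots,f_r)$ with $v_i\in f_i$. Deleting $v_i$ from each $f_i$ leaves $q=b(d-1)$ entries in each dimension. Grouping these entries in order gives a bijection with the sequences of $q$ cells. Call $(f_1,\dots,f_r)$ *valid* if its image is $k$-removable from $M$. The proportion of invalid sequences is less than $\gamma^r$. The cells of a valid sequence are disjoint linking cells, and cells of $L(U)\cup H_k$ complete them to an assignment of $U\cup B$.

Call a prefix $(f_1,\dots,f_i)$ *admissible* if the proportion of its completions that are invalid is less than $\gamma^{r-i}$. The empty prefix is admissible, and an admissible sequence of length $r$ is valid. Given an admissible prefix of length $i-1$, let $G_i$ be the set of cells that extend it admissibly. Markov's inequality gives $|G_i|\ge(1-\gamma)\kappa$. Each cell of $G_i$ occurs in a valid sequence, so it is a linking cell.

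At stage $i$, the procedure takes the earliest cell of $G_i\cap H_l$ as $f_i$, and fails if there is none. This gives (a).

No cell examined before stage $i$ contains $v_i$, so the arrivals in cells through $v_i$ are independent of the past. Stage $i$ therefore fails with conditional probability at most $e^{-(1-\gamma)l}\le e^{-l/2}$.

If it fails while $D_{v_i}(l)\ge\eta l$, then at least $\eta l$ arrivals occur in the at most $\gamma\kappa$ cells through $v_i$ outside $G_i$. This has conditional probability at most $(e\gamma/\eta)^{\eta l}=e^{-2l}$. Summing over the stages proves (b). ■

To apply Lemma 3 to $L$, we need to know that most of its cells arrive early.

**Lemma 5** *Let $j=\lceil\varepsilon n/4\rceil$, and let $\sigma$ be the $j$-th largest of the times $\tau_e$, $e\in L$. Then $\mathsf P(\sigma>k)\le e^{-2k}$ for $n\ge n_0$ and $k\ge k_0$.*

**Proof:** Suppose that $k<\sigma\le k+1$ and that $\mathcal E_k$ holds. Let $y_1,\dots,y_j$ be the $j$ latest cells of $L$, and let $U$ be the complement of their union. By Lemma 1(a), $L(U)\subseteq H_{k+1}$. It has $n-j\ge(1-\varepsilon/2)n$ cells, so $U$ is $k$-good.

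Define $l_i\ge k$ by $l_i<\tau_{y_i}\le l_i+1$. Each procedure $\mathrm{Ins}(U,y_i,k,l_i)$ must fail. Otherwise its output, together with the other $y_{i'}$, would contradict Lemma 1(b).

Now fix disjoint cells $y_1,\dots,y_j$ and integers $l_i\ge k$, and condition on arrivals inside $U$ that make $U$ $k$-good. The $j$ failure events and the $j$ events $\tau_{y_i}\in(l_i,l_i+1]$ involve disjoint families of cells, so they are independent. A union bound and Lemma 4 give

$$\mathsf P(k<\sigma\le k+1,\ \mathcal E_k)\le\frac1{j!}\Big(n^d\sum_{l\ge k}\frac{d\,e^{-l/2}}\kappa\Big)^j\le\Big(\frac{12ed}{\varepsilon}\,e^{-k/2}\Big)^j\le e^{-kj/4}.$$

Consequently $\mathsf P(\sigma>k)\le\sum_{l\ge k}(e^{-\rho_1ln}+e^{-lj/4})\le e^{-2k}$ when $n_0$ is large enough. ■

Call a cell $e\in L$ *regular* if $\tau_e=\tau_v$ for some $v\in e$, that is, if it is the first cell of one of its elements. Let $N(t)$ be the number of cells of $L$ with $\tau_e>t$, and let $R(t)$ be the number of irregular cells among them.

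**Lemma 6** *For $n\ge n_0$ and all $t\ge0$,*

$$\mathsf E R(t)\le Cne^{-3t/2}. \tag{8}$$

*There is a constant $C_d\ge1$ such that, for all $n\ge2$ and $t\ge0$,*

$$\mathsf E N(t)\le C_d\,ne^{-t}. \tag{9}$$

**Proof:** For (8), it suffices to show that for $k\ge k_0$ the expected number of irregular $y\in L$ with $k<\tau_y\le k+1$ is at most $Cne^{-3k/2}$. One then sums over $k$, and uses $R(t)\le n$ for $t<k_0$.

The event $\mathcal G=\mathcal E_k\cap\{\sigma\le k\}$ fails with probability at most $2e^{-2k}$, so its complement contributes at most $2ne^{-2k}$. On $\mathcal G$, the set $V\setminus V(S)$ is $k$-good for every $S\subseteq L$ with $|S|\le d$. This follows from Lemma 1(a) and $n-j-d\ge(1-\varepsilon/2)n$.

We count the cells $y$ on $\mathcal G$ using the Mecke formula [12, Theorem 4.4]. For a Poisson process $\Pi$ with intensity $\nu$ and a nonnegative measurable $G$, it states that

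$$\mathsf E\sum_{\substack{\xi_1,\dots,\xi_s\in\Pi\\ \text{distinct}}}G(\xi,\Pi)=\int\mathsf E\,G\big(\xi,\Pi\cup\{\xi_1,\dots,\xi_s\}\big)\,\nu^{\otimes s}(d\xi).$$

Here $\Pi$ is the set of (cell, arrival time) pairs, and $\nu$ is $dt/\kappa$ on each cell.

*Case 1: every $v\in y$ has $D_v(k)>2\eta k$.* The set $U=V\setminus y$ is $k$-good, and $\mathrm{Ins}(U,y,k,k)$ fails by Lemma 1(b). Deleting the first arrival of $y$ affects neither of these facts, and it leaves $D_v(k)\ge\eta k$ for all $v\in y$. The pairs $(y,t)$ with $k<t\le k+1$ have total intensity $n$. By the Mecke formula and Lemma 4, this case contributes at most $nde^{-2k}$.

*Case 2: some $v\in y$ has $D_v(k)\le2\eta k$.* Since $y$ is irregular, there is a cell $f\ni v$ with $\tau_f<\tau_y$. Let $S$ be the set of cells of $L$ that meet $f$. Then $y\in S$, $2\le|S|\le d$, and $f\subseteq V(S)$. Let $y^*$ be the latest cell of $S$, and define $l\ge k$ by $l<\tau_{y^*}\le l+1$. Put

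$$U=V\setminus V(S),\qquad B=\begin{cases}V(S)\setminus f,&y^*=y,\\ y^*,&y^*\ne y.\end{cases}$$

In either case $v\notin B$.

The procedure $\mathrm{Ins}(U,B,k,l)$ must fail. If $y^*=y$, its output together with $f$ would contradict Lemma 1(b) for $y$. If $y^*\neq y$, its output together with $S\setminus\{y^*\}$ would contradict Lemma 1(b) for $y^*$. Thus

$$U\text{ is }k\text{-good},\qquad \mathrm{Ins}(U,B,k,l)\text{ fails},\qquad D_v(k)\le2\eta k. \tag{10}$$

Mark the first arrivals of $f$ and of the cells of $S$. These points determine $U$, $B$ and $l$. Their cells lie inside $V(S)$, so the procedure does not examine them, and (10) remains true when the marked points are deleted. For an upper bound, we drop the requirements that the marked arrivals be first arrivals and that $S\subseteq L$. By the Mecke formula, it then suffices to integrate the probability of (10), for fixed $U,B,v,l$, over the marked points.

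For a given $l$, the point of $y$ contributes intensity $n$. The choice of $v$ and the point of $f$ contribute at most $d(k+1)$. Each of the at most $d-1$ other cells of $S$ meets $f$ and contributes at most $d(l+1)$. The total, summed over $|S|$, is at most $nd^{d+1}(l+1)^d$.

To bound the probability of (10), fix $u\in B$. Let $W$ be $D_u(l)$ plus the number of arrivals up to time $k$ in cells containing $v$ but not $u$. For $n\ge10$, this is a Poisson variable with mean

$$\lambda\ge l+(1-1/n)k\ge0.95(k+l).$$

Hence

$$\mathsf P\big(D_v(k)\le2\eta k,\ D_u(l)<\eta l\big)\le e^{6\eta(k+l)}\,\mathsf Ee^{-3W}=e^{0.1(k+l)-(1-e^{-3})\lambda}\le e^{-0.8(k+l)}.$$

If no $u\in B$ has $D_u(l)<\eta l$, the second bound of Lemma 4(b) applies. Case 2 therefore contributes at most

$$nd^{d+3}\sum_{l\ge k}(l+1)^d\big(e^{-0.8(k+l)}+e^{-2l}\big)\le Cne^{-3k/2}.$$

This proves (8).

Distinct regular cells later than $t$ contain distinct elements $v$ with $\tau_v>t$. Their expected number is at most $dne^{-t}$, which gives (9) for $n\ge n_0$.

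For $n<n_0$, identify each $V_i$ with $\mathbb Z_n$. The $\kappa$ assignments

$$\{(i,i+s_2,\dots,i+s_d):i\in\mathbb Z_n\},\qquad (s_2,\dots,s_d)\in\mathbb Z_n^{d-1}, \tag{11}$$

have no cells in common. If one of them lies in $H_t$, then $N(t)=0$. Thus

$$\mathsf EN(t)\le n\,(ne^{-t/\kappa})^\kappa=n^{\kappa}\cdot ne^{-t},$$

and increasing $C_d$ covers these finitely many $n$. ■

## 3 Main result

We now return to the costs (3). Write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. The first theorem allows expectations to equal $+\infty$.

**Theorem 1 (Distribution-free bound)** *For every $d\ge2$ there is a constant $C_d$ such that, for all $n\ge2$, all distributions $F$ with $\mathsf EX^-<\infty$, and all real $x$,*

$$\underline Z_{d,n}\ \le\ Z^*_{d,n}\ \le\ \mathsf E\sum_{e\in L}c_e\ \le\ nx+C_d\,n\,\mathsf E\big(X_{(1|\kappa)}-x\big)^+. \tag{12}$$

*In particular, (2) holds for every $F$ with finite $a$.*

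**Proof:** Only the last inequality needs proof. By (3), $c_e>s$ exactly when $\tau_e>-\kappa\ln(1-F(s))$. So (9) gives

$$\mathsf E\,\#\{e\in L:c_e>s\}\le C_d\,n\,(1-F(s))^\kappa=C_d\,n\,\mathsf P\big(X_{(1|\kappa)}>s\big).$$

Integrate over $s>x$ and use $c_e\le x+(c_e-x)^+$. Taking $x=a$ gives (2). ■

The assignment $L$ depends only on the ranking of the costs, with ties broken at random. It attains (12) without knowledge of $F$.

### 3.1 Distributions bounded from below

For finite $a$, put

$$\psi(u)=F^{-1}(1-e^{-u})-a,\qquad g_n=\int_0^\infty\psi(t/\kappa)\,e^{-t}\,dt .$$

Then $c_e-a=\psi(\tau_e/\kappa)$ and $\underline Z_{d,n}-na=ng_n$. When this integral is dominated by large $t$, the finer estimate (8) identifies the constant in (2).

**Theorem 2** *Fix $d\ge2$. Let $F$ be a nondegenerate distribution with a finite mean and finite $a$, and suppose that*

$$F(a+2x)/F(a+x)\to1,\qquad x\to0+. \tag{13}$$

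*Then*

$$Z^*_{d,n}-na\sim d\,(\underline Z_{d,n}-na)=dn\int_a^\infty(1-F(x))^{\kappa}\,dx,\qquad n\to\infty .$$

*Condition (13) holds, in particular, whenever $F$ has an atom at $a$.*

**Proof:** The hypotheses give $0<g_n<\infty$.

*Step 1: growth of $\psi$.* We claim that for every $A>1$,

$$\psi(2u)\ge A\psi(u)\quad\text{for all sufficiently small }u>0. \tag{14}$$

If $F(a)>0$, then $\psi$ vanishes near zero and there is nothing to prove. Otherwise let $\Lambda(x)=-\ln(1-F(a+x))$, so that $\Lambda(x)\sim F(a+x)$ as $x\to0+$. The number $x=\psi(u)$ is positive and tends to zero with $u$. Iterating (13) gives $\Lambda(Ax)\le2\Lambda(x/2)<2u$ for small $u$, which proves (14).

Since $g_n\ge e^{-2T}\psi(2T/\kappa)$, it follows that

$$\psi(T/\kappa)=o(g_n)\quad\text{for every fixed }T>0. \tag{15}$$

*Step 2: upper bound.* Put $w_v=\psi(\tau_v/\kappa)$, so that $\mathsf Ew_v=g_n$. The sum of $c_e-a$ over the regular cells of $L$ is at most $\sum_{v\in V}w_v$, whose mean is $dng_n$. By (8) and the monotonicity of $\psi$, the irregular cells contribute in expectation at most

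$$Cn\int_0^\infty\psi(t/\kappa)\,\tfrac32e^{-3t/2}\,dt\le Cn\big(\psi(T/\kappa)+\tfrac32e^{-T/2}g_n\big).$$

Use (15) and then let $T\to\infty$. This gives $Z^*_{d,n}-na\le(d+o(1))\,ng_n$.

*Step 3: lower bound.* Fix $A>1$ and $T\ge3$, and put $t_n=8\ln n$. Take $n$ so large that $t_n>T$ and (14) holds for $u\le t_n/\kappa$. Call an element $v$, with $\tau_v=t$, *exceptional* in each of the following cases:

- $t\le T$;
- $T<t\le t_n$, and some cell $e\ni v$ with $\tau_e\le2t$ contains an element $u\ne v$ with $\tau_u>t/2$;
- $t>t_n$, and some element $u\ne v$ has $\tau_u>t_n/2$.

The cells containing $u$ but not $v$ have total arrival rate at least $1/2$ and are independent of the cells through $v$. Given $\tau_v=t$, the expected number of cells through $v$ in $H_{2t}$ is at most $1+t$. The second and third cases thus have conditional probabilities at most $d(1+t)e^{-t/4}$ and $d/n$. Consequently

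$$\mathsf E[w_v;\ v\text{ exceptional}]\le\psi(T/\kappa)+\big(d(1+T)e^{-T/4}+d/n\big)g_n. \tag{16}$$

Let $e$ be any cell, and choose $v\in e$ with $t=\tau_v$ largest. If $v$ is exceptional, we use $\sum_{u\in e}w_u\le dw_v$. If it is not, we claim that

$$\sum_{u\in e}w_u\le(1+d/A)(c_e-a).$$

Indeed, when $t\le t_n$ and $\tau_e>2t$, (14) gives $c_e-a\ge Aw_v$, which suffices. Otherwise every $u\in e\setminus\{v\}$ has $\tau_u\le\min(t,t_n)/2$. Then $w_u\le w_v/A$ by (14), while $w_v\le c_e-a$. This proves the claim.

Summing over the cells of an optimal assignment and taking expectations gives

$$dng_n\le(1+d/A)(Z^*_{d,n}-na)+d^2n\,\mathsf E[w_v;\ v\text{ exceptional}].$$

Divide by $ng_n$ and apply (15) and (16). Letting $n\to\infty$, and then $T,A\to\infty$, completes the proof. ■

### 3.2 Distributions unbounded from below

When $a=-\infty$, Theorem 1 bounds the error in (1) by the fluctuations of a single slice minimum. The second assertion below is elementary and settles the order of magnitude in this case.

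**Theorem 3** *Fix $d\ge2$ and let $F$ have a finite mean. For all $n\ge2$ and real $x$,*

$$0\le Z^*_{d,n}-\underline Z_{d,n}\le C_d\,n\,\mathsf E\big|X_{(1|\kappa)}-x\big|. \tag{17}$$

*If $a=-\infty$, then $\underline Z_{d,n}/n\to-\infty$ and $e^{-d}-o(1)\le Z^*_{d,n}/\underline Z_{d,n}\le1$ as $n\to\infty$.*

**Proof:** To get (17), subtract $\underline Z_{d,n}$ in (12) and use $x-\mathsf EX_{(1|\kappa)}\le\mathsf E(X_{(1|\kappa)}-x)^-$.

Now let $a=-\infty$. Monotone convergence gives $\underline Z_{d,n}/n\to-\infty$. Take $n$ so large that $\phi(1)<0$, and select the cells of $H_1$ that meet no other cell of $H_1$. At most $d\kappa$ cells meet a given cell, itself included. Hence the expected total cost of the selected cells is at most

$$ne^{-d}\int_0^1\phi(t)\,dt\le e^{-d}\,\underline Z_{d,n}.$$

The inequality holds because a uniform variable on $[0,1]$ is stochastically smaller than an exponential variable with mean 1.

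Complete the selected cells to an assignment by a rule depending only on $H_1$. Given $H_1$, an added cell has negative cost if it lies in $H_1$, and otherwise has mean cost at most $e^{1/\kappa}\mathsf EX^+$. Thus $Z^*_{d,n}\le e^{-d}\underline Z_{d,n}+O(n)$. Dividing this inequality and (1) by the negative number $\underline Z_{d,n}$ proves the claim. ■

We can now state the general form of the limit theorem of [11].

**Theorem 4 (Limiting value)** *Let $F$ be any distribution with a finite mean, and let $d,n\ge2$.*

*(a) If either $n$ or $d$ is fixed and the other tends to infinity, then $Z^*_{d,n}/n\to a$. This includes the case $a=-\infty$.*

*(b) If $a$ is finite and $d$ is fixed, then $Z^*_{d,n}-na\to0$ as $n\to\infty$ if and only if*

$$F^{-1}(u)-a=o\big(u^{1/(d-1)}\big),\qquad u\to0+. \tag{18}$$

**Proof:** (a) Always $Z^*_{d,n}/n\ge a$. For fixed $d$ and $x>a$, dominated convergence gives $\mathsf E(X_{(1|\kappa)}-x)^+\to0$. So $\limsup Z^*_{d,n}/n\le x$ by (12).

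For fixed $n$, the assignments (11) bound $z^*_{d,n}$ by the minimum of $\kappa$ independent sums of $n$ costs. By monotone convergence, the mean of this minimum tends to $na$ as $d\to\infty$.

(b) By (2), the convergence is equivalent to $ng_n\to0$. Condition (18) is equivalent to $\psi(u)=o(u^{1/(d-1)})$.

Suppose that $ng_n\to0$. Since $g_n\ge e^{-1}\psi(1/\kappa)$, we have $n\psi(n^{1-d})\to0$. Monotonicity of $\psi$ then gives (18).

Conversely, suppose that $\psi(u)\le\delta u^{1/(d-1)}$ for $u\le u_0$. Then

$$ng_n\le\delta\,\Gamma\Big(1+\frac1{d-1}\Big)+n\kappa\,e^{-(\kappa-1)u_0}(\mathsf EX-a).$$

The last term tends to zero, and under (18) the number $\delta>0$ is arbitrary. ■

Theorem 1 of [11] asserts that $Z^*_{d,n}\to0$ when $a=0$ and $F^{-1}(u)=O(u^\beta)$ for some $\beta>0$. For $n\to\infty$ this needs the restriction (18). For example, if $F(x)=x^{d-1}$ on $[0,1]$, the lower bound (1) already tends to $\Gamma(1+1/(d-1))>0$.

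## 4 Rates of convergence and sharpness of the bounds

In the following examples $d$ is fixed, $n\to\infty$, and $F$ has a finite mean.

*Power laws.* If $F^{-1}(u)-a\sim\lambda u^\beta$ with $\lambda,\beta>0$, then $g_n\sim\lambda\Gamma(1+\beta)\kappa^{-\beta}$. Theorem 1 gives

$$Z^*_{d,n}-na=\Theta\big(n^{1-(d-1)\beta}\big).$$

For $\beta=1$ this recovers the order found in [4].

*Slowly varying laws.* Let $F(x)=1/\ln(e/x)$ on $(0,1]$. Theorem 2 and the substitution $x=e^{1-s}$ give

$$Z^*_{d,n}\sim dn\int_1^\infty e^{1-s}\Big(1-\frac1s\Big)^\kappa ds=e^{-(2+o(1))\sqrt\kappa}.$$

Here a bound with $\kappa/K$ in place of $\kappa$, for any constant $K>1$, would be too large by a factor exponential in $\sqrt\kappa$.

*Integer costs.* Suppose that $X$ is integer-valued, $\mathsf P(X=a)=p>0$, and $\mathsf P(X=a+1)>0$. Then $g_n=\sum_{i\ge0}\mathsf P(X>a+i)^\kappa\sim(1-p)^\kappa$, so

$$Z^*_{d,n}-na\sim dn\,(1-p)^{n^{d-1}}.$$

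*Gaussian costs.* The minimum of $\kappa$ standard normal variables has mean absolute deviation $O((\ln\kappa)^{-1/2})$. By (17),

$$Z^*_{d,n}=\underline Z_{d,n}+O\big(n/\sqrt{\ln n}\big).$$

Finally, the dependence on $d$ in (2) cannot be removed. Theorem 2 shows that $C_d\ge d$ even if only large $n$ are considered. Uniformity over all $n$ requires more. Take $n=2$, with $\mathsf P(X=1)=s$ and $\mathsf P(X=0)=1-s$. The $\kappa=2^{d-1}$ assignments have no cells in common, so

$$Z^*_{d,2}\ge(2s-s^2)^\kappa,\qquad \underline Z_{d,2}=2s^\kappa.$$

Letting $s\to0$ shows that $C_d\ge2^{2^{d-1}-1}$. We have not optimized the constant produced by the proof, and Theorem 1 gives no useful rate when $d\to\infty$ with $n$ fixed.

## Conclusions

For every cost distribution bounded from below, the slice minima determine $Z^*_{d,n}-na$ up to a factor depending only on $d$. The lexicographic bottleneck assignment attains this bound for all such distributions at once. For nondegenerate distributions with a finite mean that vary slowly at the left endpoint, the factor tends to $d$ as $n\to\infty$. For power laws our argument gives the order but not the limiting constant, and it does not provide an efficient algorithm.
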